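# Condensation of the maximum entropy estimator of low rank density matrices under Pauli measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the $m\times m$ density matrices that fit $n$ random Pauli measurements, the Dantzig estimator of Xia selects the one of largest von Neumann entropy. Its known risk bounds are informative only when $n$ exceeds $m$ by logarithmic factors. We ask what the estimator looks like earlier, when $n=\alpha m$. We answer this for a state $\rho$ with a fixed spectrum of rank $r$ and Haar distributed eigenvectors, when each observable is measured at least $m\log^{10}m$ times.

There is a phase transition at $\alpha=4/\mathrm{tr}\rho^2$. Below it, the entropy of the estimator is $\log m$ minus an explicit constant, and all its eigenvalues tend to zero. For $4/\mathrm{tr}\rho^2<\alpha<6r$, part of its trace condenses on at most $r$ eigenvectors. In both phases we find the limits of the eigenvalues and of all Schatten norm errors, and we determine the Kullback-Leibler loss up to an additive $o(1)$. For a pure state, this loss divided by $\log m$ tends to $\min\{1,(3-\alpha/2)_+\}$.

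**Keywords:** quantum state tomography, von Neumann entropy, Dantzig estimator, phase transition.

## 1. Introduction

Write $\mathbb H_m$ for the space of $m\times m$ Hermitian matrices and $\mathcal S_m$ for its positive semi-definite elements of trace one. A system of $b$ qubits is described by some $\rho\in\mathcal S_m$ with $m=2^b$. If only $n\ll m^2$ Pauli observables are measured, many states may agree with the data. The principle of Jaynes [11] chooses the one that maximizes the entropy $V(S)=-\mathrm{tr}(S\log S)$. This rule has long been used in quantum state tomography [2, 20].

For a state of rank $r$, compressed sensing methods succeed with $n\gtrsim rm\,\mathrm{polylog}(m)$ random Pauli observables [8, 9, 15]; see [19] for a recent survey. Entropy penalized least squares was analyzed in [13, 14]. Xia [22] introduced a Dantzig-type form of the Jaynes rule, for data in which each observable is measured $K$ times. Up to logarithmic factors, he bounded its Kullback-Leibler loss by
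$$
\frac{rm}{\sqrt{nK}}+\frac{rm}{n}.
$$
When $n=O(m)$, the bound with its logarithms exceeds $\log m$, the loss of ignoring the data. Yet the maximum entropy rule is meant for exactly those situations in which the data do not determine the state.

This suggests a question. *As observables are added, how does the maximum entropy state travel from $I_m/m$ to $\rho$?*

The answer is easiest to state for a Haar random pure state.

- If $n=\alpha m$ with $\alpha<4$, the estimator has lost only a bounded amount of entropy, and its fidelity with $\rho$ tends to zero.
- If $4<\alpha<6$, exactly one eigenvalue stays away from zero, and it tends to $(\alpha-4)/2$. The entropy falls linearly in $\alpha$ on the scale $\log m$.

For example, at $n=5m$ the top eigenvalue tends to $1/2$, the fidelity tends to $15/32$, and the entropy is $\frac12\log m-\frac34\log\log m+O(1)$. For a mixed state, the first threshold depends on the purity $\mathrm{tr}\rho^2$ and not on the rank.

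The endpoint $6rm$ is the familiar measurement count $3r(2m-r)$ for nuclear norm recovery under Gaussian designs [3]. Our subject is the range below it. To our knowledge, the threshold $4m/\mathrm{tr}\rho^2$ and the description of the two phases are new even for Gaussian designs. Condensation of an eigenvalue is known in a different problem, the large deviations of the entanglement of a random state [18].

The proof compares the Pauli design with a Gaussian one. Existing universality theorems assume light tails and separable penalties [1], separable penalties and generic signals [5], or asymptotically Gaussian projections over the whole parameter set [17]. Here the entropy is not separable, and the Pauli coefficients of a state can be very sparse. Sums of Pauli matrices with independent coefficients were compared with Gaussian matrices in [4], but the coefficients of the logarithm of our estimator depend on the entire design. We use Lindeberg's method with leave-one-out expansions, as in [6, 10], and obtain the estimates it needs from the Pauli and Clifford symmetries.

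## 2. Backgrounds and preliminaries

### 2.1. Notations

We use $\langle A,B\rangle=\mathrm{tr}(AB)$, Schatten norms $\|\cdot\|_p$, and $|\cdot|$ for the Euclidean norm of a vector. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. The Kullback-Leibler divergence is $D(S\|S')=\langle S,\log S-\log S'\rangle$, which is finite when the support of $S'$ contains that of $S$. The Shannon entropy of a probability vector $w$ is $h(w)$. A *word* $\omega(S,T)$ of length $k$ is a product of $k$ factors, each equal to $S$ or $T$.

All limits are taken as $m=2^b\to\infty$, and random quantities converge in probability. "With high probability" means with probability tending to one. Constants may depend on $\alpha$, on the spectrum of $\rho$, on a word and on the order of a moment. We write $\lesssim_{\log}$ for an inequality that holds up to a constant times a fixed power of $\log m$.

### 2.2. Pauli measurements and the observation model

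Let $\mathcal P$ consist of the $m^2-1$ non-identity tensor products of Pauli matrices, scaled so that $P^2=I_m$. Two standard facts will be used.

- For distinct $P,Q\in\mathcal P$, some element of $\mathcal P$ anticommutes with $P$ and commutes with $Q$.
- Conjugation by the Clifford group permutes $\mathcal P$ up to signs, and does so transitively.

**Assumption 1.** The numbers $\alpha>0$ and $\rho_1\ge\dots\ge\rho_r>0$ are fixed, with $\sum_j\rho_j=1$. The state is $\rho=U\,\mathrm{diag}(\rho_1,\dots,\rho_r,0,\dots,0)\,U^*$, where $U$ is a Haar unitary. The observables $P_1,\dots,P_n$, with $n=\lfloor\alpha m\rfloor$, are i.i.d. uniform on $\mathcal P$ and independent of $U$. Given these, $y_i$ is the average of $K$ independent signs of mean $\langle\rho,P_i\rangle$, independently over $i$. We require $m\log^{10}m\le K\le\infty$.

This is the Binomial observation model of [22], rescaled by $\sqrt m$. That model also allows the identity to be drawn, an event of vanishing probability here.

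The Gaussian matrix with the same covariance as a uniform element of $\mathcal P$ is
$$
G=(m^2-1)^{-1/2}\sum_{P\in\mathcal P}g_PP,\qquad g_P\ \text{i.i.d. }N(0,1).
$$
It is a traceless GUE matrix. If $B$ has either of these two laws and $\mathrm{tr}\,\Delta=0$, then
$$
\mathbb E\langle B,\Delta\rangle^2=\sigma^2\|\Delta\|_2^2,\qquad \sigma^2=\frac m{m^2-1}.\tag{2.1}
$$

A *mixed design* is a list $A=(A_1,\dots,A_k)$, $k\le n$, of independent matrices, independent of $U$, each having one of these two laws. Put
$$
\Phi_AE=(\langle A_i,E\rangle)_{i\le k},\qquad L_A=1\vee\sup_{\|E\|_1\le1}|\Phi_AE|.
$$
By duality, $\|\Phi_A^*\lambda\|_\infty\le L_A|\lambda|$. For the design $\mathbf P=(P_1,\dots,P_n)$ we write simply $\Phi$ and $L$. The design made of $n$ independent copies of $G$ is denoted by $\mathbf G$.

### 2.3. Some useful lemmas

**Lemma 1.** Let $\Omega(H)=\log\mathrm{tr}\,e^H$.

1. $V(S)+\langle H,S\rangle\le\Omega(H)$ on $\mathcal S_m$, with equality at $S=\nabla\Omega(H)=e^H/\mathrm{tr}\,e^H$.
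2. $D(S\|S')\ge\frac12\|S-S'\|_1^2$. Thus $V$ is $1$-strongly concave in trace norm.
3. If $\hat S$ maximizes $V$ over a compact convex set of states containing $S$, then $D(S\|\hat S)\le V(\hat S)-V(S)$.
4. $|\Omega'''(H)[E,E,E]|\le6\|E\|_\infty^3$.

*Proof.* The first two statements are the Gibbs principle and the quantum Pinsker inequality. The third says that the derivative of $V$ at $\hat S$ towards $S$ is nonpositive. For the fourth, the Duhamel formula and Hölder's inequality give $|\partial_t^k\,\mathrm{tr}\,e^{H+tE}|\le\|E\|_\infty^k\,\mathrm{tr}\,e^{H+tE}$. Now differentiate the logarithm three times. ∎

**Lemma 2.** For every mixed design and every $t\ge1$,
$$
\mathbb P\{L_A>C(\log^3m+\sqrt t)\}\le Ce^{-t}.
$$

*Proof.* Treat the two kinds of matrices separately. For $n$ Pauli matrices, [22, Lemma 6] with $\Delta_1=\Delta_2=1/m$ gives, with probability at least $1-Ce^{-t}$,
$$
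\sup_{\|E\|_1\le1}|\Phi E|^2\le \frac nm+C\Big(\sqrt{nu/m}+u\Big),\qquad u=\log^3m\log^3n+t.
$$
For Gaussian matrices, the quantity to bound is $\sup|\sum_i\lambda_iv^*A_iv|$ over unit vectors $\lambda$ and $v$. Each of these Gaussian variables has variance at most $\sigma^2$, and a net of cardinality $e^{C(n+m)}$ suffices. ∎

**Lemma 3** ([16]). If $\phi$ is $\ell$-Lipschitz on the unitary group for the norm $\|\cdot\|_2$, then $\|\phi(U)-\mathbb E\phi(U)\|_{L^k}\le C\ell\sqrt{k/m}$ for all $k\ge1$.

Define $\zeta(x)=2$ for $0\le x\le1$ and $\zeta(x)=x+1/x$ for $x\ge1$.

**Lemma 4** ([7, 12]). With high probability, $\|G\|_\infty\le2+m^{-1/4}$, and the spectral distribution of $G$ is within Kolmogorov distance $m^{-1/4}$ of the semicircle law on $[-2,2]$. If $C_m\succeq0$ is deterministic, of rank $r$ and of bounded norm, then with high probability
$$
|\lambda_j(G+C_m)-\zeta(\lambda_j(C_m))|\le m^{-1/4},\qquad j\le r.
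$$

The cited results have sharper errors. Spikes very close to $1$, which are excluded in [12], are covered at this precision by Weyl's inequality.

For $T\in\mathbb H_m$ of trace one and $\xi\sim N(0,I_n)$ independent of $G$, define the convex function
$$
\Gamma_T(S)=\sigma|\xi|\,\|S-T\|_2-\langle G,S-T\rangle.
$$

**Lemma 5.** Fix $T$, $\gamma>0$ and a nonempty compact set $\mathcal C\subset\mathcal S_m$. Let
$$
F_{\mathcal C}=\max_{S\in\mathcal C}\Big\{V(S)-\frac\gamma2|\Phi_{\mathbf G}(S-T)|^2\Big\},\qquad
F^*_{\mathcal C}=\max_{S\in\mathcal C}\Big\{V(S)-\frac\gamma2\Gamma_T(S)_+^2\Big\}.
$$
Then $\mathbb P(F_{\mathcal C}>c)\le2\mathbb P(F^*_{\mathcal C}\ge c)$ for all real $c$. If $\mathcal C$ is convex, then also $\mathbb P(F_{\mathcal C}<c)\le2\mathbb P(F^*_{\mathcal C}\le c)$.

*Proof.* This is Gordon's min-max theorem with its convex converse, which goes back to Stojnic; we use [21, (16) and (21)]. Write $-\frac\gamma2|e|^2=\min_\lambda\{\langle\lambda,e\rangle+|\lambda|^2/(2\gamma)\}$ and restrict $\lambda$ to a ball. The theorem replaces $\langle\lambda,\Phi_{\mathbf G}(S-T)\rangle$ by $|\lambda|\langle G,S-T\rangle+\sigma\|S-T\|_2\langle\xi,\lambda\rangle$. Minimize over $\lambda$ and let the radius grow. For each realization, the restriction is eventually inactive. ∎

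## 3. Comparison with Gaussian measurements

For a design $A$ and a Hermitian matrix $T$, put
$$
F(A)=\max_{S\in\mathcal S_m}\Big\{V(S)-\frac\gamma2|\Phi_A(S-T)|^2\Big\},\tag{3.1}
$$
and let $S_A$ be the maximizer.

**Theorem 3.1.** Let $T=UT_0U^*$, where $T_0\in\mathbb H_m$ is deterministic, $\mathrm{tr}\,T_0=1$ and $\|T_0\|_1\le3$. Let $n=\lfloor\alpha m\rfloor$ and $1\le\gamma\lesssim_{\log}1$. Then, for every word $\omega$,
$$
\mathbb E|F(\mathbf P)-F(\mathbf G)|\lesssim_{\log}m^{-1/6},\qquad
\mathbb E\big|\mathrm{tr}\,\omega(S_{\mathbf P},T)-\mathrm{tr}\,\omega(S_{\mathbf G},T)\big|\lesssim_{\log}m^{-1/12}.
$$

**Remark 1.** The maximum in (3.1) runs over all states, including those with sparse Pauli coefficients. The matrix $T$ need not be positive or of low rank. We will use a non-positive $T$ to pass from the penalty to exact constraints.

## 4. Dantzig estimator and the condensation transition

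### 4.1. Dantzig estimator

In our scaling, the estimator of [22], with the tuning recommended there, is
$$
\hat\rho_\varepsilon=\arg\max_{S\in\Lambda(\varepsilon)}V(S),\qquad
\Lambda(\varepsilon)=\{S\in\mathcal S_m:\|\Phi^*(y-\Phi S)\|_\infty\le\varepsilon\},
$$
where $\varepsilon=C_1\sqrt{n\log(2m)/K}$ and $C_1$ is a large constant. For $K=\infty$ it is the Jaynes state
$$
\hat\rho_0=\arg\max\{V(S):S\in\mathcal S_m,\ \Phi S=\Phi\rho\}.
$$

### 4.2. Exact asymptotics in the two phases

Set $\alpha_c=4/\|\rho\|_2^2$, so that $4\le\alpha_c\le4r$. The Cramér transform of the semicircle law is
$$
I(x)=\sup_{\beta\in\mathbb R}\{\beta x-\log M(\beta)\},\qquad M(\beta)=\frac1{2\pi}\int_{-2}^2e^{\beta t}\sqrt{4-t^2}\,dt.
$$

**Theorem 4.1.** Under Assumption 1 with $\alpha<\alpha_c$,
$$
\log m-V(\hat\rho_\varepsilon)\to I\big(\sqrt\alpha\,\|\rho\|_2\big)<\infty,\qquad\|\hat\rho_\varepsilon\|_\infty\to0,
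$$
and $D(\rho\|\hat\rho_\varepsilon)=V(\hat\rho_\varepsilon)-V(\rho)+o(1)$. Moreover, $\|\hat\rho_\varepsilon-\rho\|_1\to2$, and $\|\hat\rho_\varepsilon-\rho\|_p\to\|\rho\|_p$ for $1<p\le\infty$.

The second phase is described by two scalars $\tau>0$ and $z>2$. Given these, put
$$
q_j=\tau\big(\zeta(\rho_j/\tau)-z\big)_+,\qquad d_j=\frac{\rho_j-q_j}\tau,\qquad\eta=1-\sum_{j=1}^rq_j,
$$
and consider the equations
$$
\sum_{j=1}^rd_j^2=2\sum_{j=1}^rd_j,\qquad\alpha=\sum_{j=1}^r\Big(d_j^2+\frac{2q_j}{\rho_j}\Big).\tag{4.1}
$$

**Theorem 4.2.** Under Assumption 1 with $\alpha_c<\alpha<6r$, the system (4.1) has a unique solution $(\tau,z)$, and $0<\eta<1$. The following statements hold.

1. *Spectrum.* $\lambda_j(\hat\rho_\varepsilon)\to q_j$ for $j\le r$, and $\lambda_{r+1}(\hat\rho_\varepsilon)\to0$.

2. *Entropy.* We have $D(\rho\|\hat\rho_\varepsilon)=V(\hat\rho_\varepsilon)-V(\rho)+o(1)$ and
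$$
V(\hat\rho_\varepsilon)=\eta\,\ell_m+h(\eta,q_1,\dots,q_r)+o(1),\qquad
\ell_m=\log\frac{m\,(z-2)^{3/2}}{2\sqrt\pi\,\log^{3/2}m}.\tag{4.2}
$$

3. *Position relative to $\rho$.* Let $s_j=1\wedge(\tau/\rho_j)$ and $e_j=(\sqrt{1-s_j^2},\,s_j)^\top$. Define the $2\times2$ matrices $\mathsf X_j=q_je_je_j^\top$ and $\mathsf R_j=\mathrm{diag}(\rho_j,0)$. For every word of length at least two,
$$
\mathrm{tr}\,\omega(\hat\rho_\varepsilon,\rho)\to\sum_{j=1}^r\mathrm{tr}\,\omega(\mathsf X_j,\mathsf R_j).\tag{4.3}
$$

4. *Schatten norms.* Let $\mu_j^\pm=\frac\tau2\big(-d_j\pm\sqrt{d_j^2+4q_j/\rho_j}\big)$. For $1<p\le\infty$, the error $\|\hat\rho_\varepsilon-\rho\|_p$ tends to the $\ell_p$-norm of these $2r$ numbers. For $p=1$, it tends to $2\sum_j|\mu_j^-|$.

For a flat spectrum, and in particular for pure states, all of this is explicit.

**Corollary 1.** Suppose that $\rho_1=\dots=\rho_r=1/r$. For every $\alpha>0$,
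$$
\frac{D(\rho\|\hat\rho_\varepsilon)}{\log m}\to\min\Big\{1,\Big(3-\frac\alpha{2r}\Big)_+\Big\}.
$$
If $4r<\alpha<6r$ and $\eta=3-\alpha/(2r)$, then the top $r$ eigenvalues of $\hat\rho_\varepsilon$ tend to $(1-\eta)/r$, and
$$
D(\rho\|\hat\rho_\varepsilon)=\eta\log\frac m{r\log^{3/2}m}+\frac\eta2\log\frac\eta{32\pi}-(1-\eta)\log(1-\eta)+o(1),
$$
$$
\|\hat\rho_\varepsilon-\rho\|_1\to\eta\big(1+\sqrt{2-\eta}\big),\qquad
\|\hat\rho_\varepsilon-\rho\|_2\to\frac{\eta\sqrt\alpha}{2r},\qquad
\langle\hat\rho_\varepsilon,\rho\rangle\to\frac{1-\eta}r\Big(1-\frac{\eta^2}4\Big).
$$

**Remark 2.** The threshold has an informal explanation, which the proofs do not use. The data vector has length close to $\sqrt\alpha\|\rho\|_2$. A state that fits the data must give this expectation to the observable $\Phi^*y/|y|$, whose bulk spectrum ends at $2$. Once $\sqrt\alpha\|\rho\|_2>2$, the bulk cannot supply it, and the state must put positive mass on outlying eigenvectors. A bulk of limited capacity is also the cause of Bose-Einstein condensation. The exponent $3/2$ in (4.2) comes from the square root edge of the semicircle law.

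## 5. Discussion

The number $V(\hat\rho_0)$ is the best upper bound on the entropy of $\rho$ that the exact expectation values imply. Our results therefore describe the data as well as one estimator. There are three cases.

1. If $\alpha<\alpha_c$, the data are also those of a state with entropy $\log m-O(1)$. Without prior information, they cannot show that the state is close to one of bounded rank.

2. If $\alpha_c<\alpha<6r$, the data force the entropy down to a fraction $\eta$ of $\log m$, and no further. The $j$-th component of $\rho$ appears in the estimator exactly when $\zeta(\rho_j/\tau)>z$.

3. If $\alpha\ge6r$ and the spectrum is flat, no positive fraction of $\log m$ remains.

Some condition on the eigenvectors is necessary. For a pure stabilizer state, $m-1$ elements of $\mathcal P$ have expectation $\pm1$ and the others have expectation zero. The number $N$ of sampled observables of the first kind has mean at most $\alpha$. The maximally mixed state on their joint eigenspace containing $\rho$ fits all the data. Hence $V(\hat\rho_0)\ge\log m-N\log2$, and there is no condensation at any fixed $\alpha$.

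We do not treat growing rank, or the regime $K\asymp m$ in which the Binomial noise is comparable to the signal. The exponent $10$ in Assumption 1 has not been optimized.

## 6. Proofs

### 6.1. Proof of Theorem 3.1

Let $f(S,T)$ be the real or imaginary part of $\mathrm{tr}\,\omega(S,T)$. For $\|S\|_1\le1$ and $\|T\|_1\le3$, its derivatives up to order three are bounded as multilinear forms for the trace norm. Hence $V+\theta f$ is $\frac12$-strongly concave in $S$ whenever $|\theta|\le\theta_0$, for a constant $\theta_0>0$. All bounds below are uniform in such $\theta$.

For a mixed design $A$ and $B\in\mathbb H_m$, put
$$
g(S)=\theta f(S,T)-\frac\gamma2|\Phi_A(S-T)|^2,\qquad
\Psi_A(B)=\max_{S\in\mathcal S_m}\{V(S)+g(S)+\langle B,S-T\rangle\}.
$$
Write the maximizer as $T+\Delta_A(B)$. Strong concavity gives the following stability property. If the gradient of the objective is changed by at most $\delta$ in operator norm, then the maximizer moves by at most $2\delta$ in trace norm.

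*Step 1: smoothness.* The maximizer $S(t)$ for $\Psi_A(tB)$ is positive definite, since $V$ has infinite inward derivative at singular states. It is smooth in $t$ by the implicit function theorem, and it satisfies
$$
S=\nabla\Omega(H),\qquad H=tB+\nabla g(S).
$$
Stability gives $\|\dot S\|_1\le2\|B\|_\infty$. Therefore $\dot H=B+g''\dot S$ satisfies $\|\dot H\|_\infty\le C\gamma L_A^2\|B\|_\infty$.

We also have $\dot S=\Omega''\dot H$, and a second differentiation gives
$$
\ddot S=\Omega''\ddot H+\Omega'''[\dot H,\dot H],\qquad\ddot H=g''\ddot S+g'''[\dot S,\dot S].
$$
Since $\partial_t\Psi_A(tB)=\langle B,S-T\rangle$, it follows that
$$
\partial_t^3\Psi_A(tB)=\langle\dot H-g''\dot S,\ddot S\rangle=\Omega'''[\dot H,\dot H,\dot H]+g'''[\dot S,\dot S,\dot S].
$$
Let $\chi_A$ be the Hessian quadratic form of the convex function $\Psi_A$ at zero. Then $0\le\chi_A(B)\le2\|B\|_\infty^2$, and Lemma 1 yields
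$$
\Big|\Psi_A(tB)-\Psi_A(0)-t\langle B,\Delta_A(0)\rangle-\frac{t^2}2\chi_A(B)\Big|\le C\gamma^3L_A^6|t|^3\|B\|_\infty^3.\tag{6.1}
$$

*Step 2: the error has small Pauli coefficients.* Let $P,Q\in\mathcal P$ and $|t|\le1$, with $P\ne Q$ or $t=0$. We claim that, for every fixed $k$,
$$
\|\langle P,\Delta_A(tQ)\rangle\|_{L^k}\lesssim_{\log}m^{-1/2}.\tag{6.2}
$$

Represent each Gaussian member of $A$ as $UG_iU^*$, with $G_i$ independent of $U$. This preserves the joint law of $(A,U)$. Condition on the $G_i$ and on the list $A'$ of Pauli members. In the variable $S'=U^*SU$, the objective depends on $U$ only through
$$
-\frac\gamma2\big|\Phi_{A'}\big(U(S'-T_0)U^*\big)\big|^2+t\langle U^*QU,S'-T_0\rangle.
$$
If $U$ is replaced by $\tilde U$, the gradient of this expression changes by at most $C\gamma L_{A'}^2\|U-\tilde U\|_\infty$ in operator norm. By stability, the function
$$
\phi(U)=\langle U^*PU,S'(U)-T_0\rangle=\langle P,\Delta_A(tQ)\rangle
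$$
is $C\gamma L_{A'}^2$-Lipschitz, where $S'(U)$ is the maximizer.

Choose a Pauli matrix $R$ that anticommutes with $P$ and commutes with $tQ$. Conjugation by $R$ changes only the signs of the members of $A'$, so $S'(RU)=S'(U)$. Thus $\phi(RU)=-\phi(U)$, and $\phi$ has Haar mean zero. Lemmas 3 and 2 now give (6.2).

Let $B$ be one more independent Pauli or Gaussian matrix. Then
$$
\mathbb E\langle B,\Delta_A(tQ)\rangle^4\lesssim_{\log}m^{-2},\qquad\|\langle B,\Delta_A(0)\rangle\|_{L^k}\lesssim_{\log}m^{-1/2}.\tag{6.3}
$$
For Gaussian $B$, this follows from (2.1) and $\|\Delta_A\|_2\le\|\Delta_A\|_1\le4$. For Pauli $B$, it follows from (6.2), because the exceptional event $B=Q$ has probability $1/(m^2-1)$.

*Step 3: concentration of the value.* Let $A^{(i)}$ be $A$ with its $i$-th member removed. Testing with the maximizer for $A^{(i)}$ gives
$$
0\le\Psi_{A^{(i)}}(tQ)-\Psi_A(tQ)\le\frac\gamma2\langle A_i,\Delta_{A^{(i)}}(tQ)\rangle^2.
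$$
For fixed $A$, the value $\Psi_A(tQ)$ is $C\gamma L_A^2$-Lipschitz in $U$. Apply the Efron-Stein inequality to the independent variables $U,A_1,A_2,\dots$. Lemmas 2 and 3 and (6.3) give
$$
\mathrm{Var}\,\Psi_A(tQ)\lesssim_{\log}m^{-1}+nm^{-2}\lesssim_{\log}m^{-1},\qquad|t|\le1.\tag{6.4}
$$

*Step 4: concentration of the Hessian.* By (6.1), $\chi_A(Q)$ differs from
$$
t^{-2}\big(\Psi_A(tQ)+\Psi_A(-tQ)-2\Psi_A(0)\big)
$$
by at most $C\gamma^3L_A^6|t|$. Take $t=m^{-1/6}$ and use (6.4). The standard deviation of $\chi_A(Q)$ is then $\lesssim_{\log}m^{-1/6}$.

A Clifford conjugation preserves the law of $(A,T)$ up to the signs of the $A_i$, and these signs do not affect $\Psi_A$. Hence $\bar\chi=\mathbb E\chi_A(Q)\ge0$ is the same for all $Q\in\mathcal P$. For an independent Pauli matrix $B$ we obtain
$$
\|\chi_A(B)-\bar\chi\|_{L^2}\lesssim_{\log}m^{-1/6}.\tag{6.5}
$$

If $B$ is Gaussian, then given $(A,U)$, the variable $\chi_A(B)$ is a nonnegative quadratic form in $(g_P)$. Its trace is the average of $\chi_A(Q)$ over $\mathcal P$, which is at most $2$. Its operator norm is at most $2\sigma^2$. Its conditional variance is therefore at most $8\sigma^2$, and (6.5) holds with the same $\bar\chi$.

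*Step 5: exchanging one measurement.* By the minimax theorem,
$$
\Psi_{(A,B)}(0)=\min_{t\in\mathbb R}\Big\{\Psi_A(tB)+\frac{t^2}{2\gamma}\Big\}.
$$
Put $x=\langle B,\Delta_A(0)\rangle$. The function being minimized and its quadratic Taylor polynomial are both $1/\gamma$-strongly convex, with derivative $x$ at zero. Both minimizers thus lie in $|t|\le\gamma|x|$. By (6.1),
$$
\Big|\Psi_{(A,B)}(0)-\Psi_A(0)+\frac{x^2}{2(\bar\chi+1/\gamma)}\Big|\le C\gamma^6L_A^6|x|^3\|B\|_\infty^3+\gamma^2x^2|\chi_A(B)-\bar\chi|.
$$
By Hölder's inequality, Lemma 2, (6.3) and (6.5), the right side has expectation $\lesssim_{\log}m^{-7/6}$. By (2.1), $\mathbb Ex^2$ is the same for the two laws of $B$.

Exchange the $n$ measurements one at a time, and then use (6.4). Writing $F_\theta(A)=\Psi_A(0)$, we get
$$
\mathbb E|F_\theta(\mathbf P)-F_\theta(\mathbf G)|\lesssim_{\log}m^{-1/6}.
$$
The case $\theta=0$ is the first assertion. Stability gives $|F_\theta(A)-F_0(A)-\theta f(S_A,T)|\le C\theta^2$, so the choice $\theta=m^{-1/12}$ proves the second. ∎

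### 6.2. Solvability of the equations (4.1)

Put $x_j=\rho_j/\tau$. If $q_j=0$ then $d_j=x_j$, and if $q_j>0$ then $d_j=z-1/x_j>1$. Hence $\phi(\tau,z)=\sum_jd_j(d_j-2)$ is continuous and nondecreasing in $z\ge2$. It is strictly increasing as long as some $q_j$ is positive.

At $z=2$, all $d_j$ lie in $(0,2)$, so $\phi<0$. Once all $q_j$ vanish, $\phi=\|\rho\|_2^2/\tau^2-2/\tau$, which is positive for $\tau<\tau_c:=\|\rho\|_2^2/2$. For each $\tau\in(0,\tau_c)$, the first equation of (4.1) therefore has a unique root $z(\tau)>2$, and this root is continuous in $\tau$.

As $\tau\to0$, we eventually have $z(\tau)\le2+1/x_r$, since otherwise every $d_j$ would exceed $2$. So $d_j\to2$ and $q_j\to\rho_j$, and the right side of the second equation tends to $6r$.

As $\tau\uparrow\tau_c$, the root $z(\tau)\le\zeta(x_1)$ stays bounded. Any limit point $z_*$ satisfies $\phi(\tau_c,z_*)=0=\phi(\tau_c,\infty)$, which forces all $q_j$ to tend to zero. The right side of the second equation then tends to $\|\rho\|_2^2/\tau_c^2=\alpha_c$.

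By continuity, (4.1) has a solution for each $\alpha\in(\alpha_c,6r)$. Every solution has $\eta=\tau\sum_jd_j>0$. It also has $q_1>0$, since otherwise (4.1) would give $\alpha=\alpha_c$. We work with an arbitrary solution and prove uniqueness in Section 6.5.

### 6.3. The auxiliary Gaussian problem

From now on, $\gamma=\log^{10}m$. In Gaussian problems we may take $\rho$ to be diagonal, by unitary invariance. Write $\Gamma=\Gamma_\rho$ and $\mathcal J(S)=V(S)-\frac\gamma2\Gamma(S)_+^2$. The estimates in this subsection hold with high probability, uniformly in $S\in\mathcal S_m$.

**Lemma 6.** Let $\alpha<6r$.

(a) There is a constant $c>0$ such that $\min_S\Gamma(S)\le-c$.

(b) If $\alpha<\alpha_c$, then $\max_S\mathcal J(S)=\log m-I(\sqrt\alpha\|\rho\|_2)+o(1)$.

(c) If $\alpha>\alpha_c$, then $\max_S\mathcal J(S)=\eta\ell_m+h(\eta,q_1,\dots,q_r)+o(1)$. For every word of length at least two, $\mathrm{tr}\,\omega(S,\rho)$ tends to the right side of (4.3), uniformly over the states with $\mathcal J(S)\ge\eta\ell_m-1$.

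*Proof.* We begin with $\alpha_c<\alpha<6r$, and put $\kappa=m^{-1/8}$.

*Step 1: the condensate.* Let $\lambda_j$ and $u_j$ be the eigenvalues and eigenvectors of $G+\rho/\tau$. Define
$$
X=\tau(G+\rho/\tau-z)_+,\qquad W=\frac{\rho-X}\tau,\qquad H=G+W=\sum_j(\lambda_j\wedge z)\,u_ju_j^*.
$$
By interlacing, $\lambda_{r+1}\le\|G\|_\infty<z$. So $X$ has rank at most $r$, and by Lemma 4 its top eigenvalues are $q_j+O(\kappa)$.

Let $\Pi$ be the projector onto the range of $\rho$. We claim that, for each fixed $k\ge1$,
$$
\Pi X^k\Pi=\mathrm{diag}\big(q_j^k(1-s_j^2)\big)+O(\kappa).\tag{6.6}
$$
On Hermitian matrices $N$ supported on that range, the function $\frac1{k+1}\mathrm{tr}(G+N-z)_+^{k+1}$ is convex, with gradient $\Pi(G+N-z)_+^k\Pi$. Evaluate it at $N=\rho/\tau$ and at $N=\rho/\tau\pm\kappa E$, where $E$ runs over a fixed basis. By Lemma 4, at these points it is within $O(\kappa^2)$ of $\frac1{k+1}\mathrm{tr}(\zeta(N)-z)_+^{k+1}$. The latter function has the locally Lipschitz gradient $(\zeta(N)-z)_+^k\zeta'(N)$, and $\zeta'(x_j)=1-s_j^2$. The derivative of a convex function lies between its two difference quotients, so (6.6) follows.

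A word containing $\rho$ has a trace determined by $\rho$ and the compressions (6.6). Hence $\mathrm{tr}\,\omega(X,\rho)$ tends to the right side of (4.3).

Next, $\langle G,\rho\rangle=O(\kappa)$, and $\tau/\rho_j=z-d_j$ whenever $q_j>0$. Using (6.6) and (4.1), we find
$$
\begin{aligned}
\|W\|_2^2&=\sum_j\Big(d_j^2+\frac{2q_j}{\rho_j}\Big)+O(\kappa)=\alpha+O(\kappa),\\
\langle H,\rho\rangle&=\sum_j\Big(\rho_jd_j+\frac{\tau q_j}{\rho_j}\Big)+O(\kappa)=z(1-\eta)+\tau\sum_jd_j^2+O(\kappa)=z-(z-2)\eta+O(\kappa).
\end{aligned}\tag{6.7}
$$
Since $\sigma|\xi|=\sqrt\alpha+O(\kappa)$, we may write
$$
\Gamma(S)=\langle H,\rho-S\rangle+\mathcal R(S)+O(\kappa),\qquad\mathcal R(S)=\|W\|_2\|\rho-S\|_2-\langle W,\rho-S\rangle.\tag{6.8}
$$
The Cauchy-Schwarz and arithmetic-geometric mean inequalities give
$$
0\le\mathcal R(S)\le\frac1{2\tau}\|S-X\|_2^2.\tag{6.9}
$$

*Step 2: a nearly feasible state.* Put
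$$
\beta=\frac{\ell_m}{z-2},\qquad Z=\sum_{j>r}e^{\beta\lambda_j},\qquad Y=\frac1Z\sum_{j>r}e^{\beta\lambda_j}u_ju_j^*.
$$
As $\beta\to\infty$, Laplace's method gives $M(\beta)\sim e^{2\beta}/(2\sqrt\pi\beta^{3/2})$ and $M'(\beta)/M(\beta)=2-O(1/\beta)$. By Lemma 4 and interlacing, $Z/m$ and $\sum_{j>r}\lambda_je^{\beta\lambda_j}/m$ differ from $M(\beta)$ and $M'(\beta)$ by $O(m^{-1/4}e^{2\beta})$. The definition of $\ell_m$ therefore gives
$$
\log Z=z\beta+o(1),\qquad\langle H,Y\rangle=2+O(1/\log m),\qquad\|Y\|_2=O(\kappa).\tag{6.10}
$$

Define
$$
\eta_*=\frac{z-\langle H,\rho\rangle}{z-\langle H,Y\rangle}=\eta+O(1/\log m),\qquad S_*=(1-\eta_*)\frac X{\mathrm{tr}X}+\eta_*Y.
$$
This is a state with $\langle H,S_*\rangle=\langle H,\rho\rangle$ and $\|S_*-X\|_2=O(1/\log m)$. By (6.8) and (6.9), $\Gamma(S_*)=O(\log^{-2}m)$.

The matrices $X$ and $Y$ have orthogonal supports, and $V(Y)=\beta(z-\langle H,Y\rangle)+o(1)$. With (6.7), this gives
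$$
V(S_*)=\eta\ell_m+h(\eta,q_1,\dots,q_r)+o(1).\tag{6.11}
$$

*Step 3: proof of (a), and the lower bound in (c).* Given any $\alpha<6r$, carry out Steps 1 and 2 for some $\alpha'\in(\alpha\vee\alpha_c,6r)$. The resulting state $S_1$ satisfies
$$
\sqrt{\alpha'}\,\|S_1-\rho\|_2-\langle G,S_1-\rho\rangle\to0,
$$
and $\|S_1-\rho\|_2$ has a positive limit. Since $\alpha<\alpha'$, we get $\Gamma(S_1)\le-c$. This proves (a).

Now mix $S_*$ with $S_1$, giving $S_1$ the weight $C\log^{-2}m$. By convexity, the mixture has $\Gamma\le0$ for large $C$. By concavity, its entropy is at least $V(S_*)-o(1)$. So (6.11) gives the lower bound in (c).

*Step 4: the upper bound in (c).* For a state $S$, let $w_j=u_j^*Su_j$ for $1\le j\le r$, and $w_0=1-\sum_{j\le r}w_j$. Replacing $S$ by its diagonal in the basis $(u_j)$ preserves $\langle H,S\rangle$ and does not decrease the entropy. The Gibbs principle on the span of $(u_j)_{j>r}$ then gives
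$$
V(S)+\beta\langle H,S\rangle\le h(w)+\beta z(1-w_0)+w_0\log Z=h(w)+\beta z+o(1).
$$
Combine this with (6.7), (6.8) and $\beta\Gamma-\frac\gamma2\Gamma_+^2\le\beta^2/(2\gamma)=o(1)$. We obtain
$$
\mathcal J(S)\le\eta\ell_m+h(w)-\beta\mathcal R(S)+o(1).\tag{6.12}
$$

Suppose that $\mathcal J(S)\ge\eta\ell_m-1$. We show that $\|S-X\|_2=o(1)$. First, (6.12) gives $\mathcal R(S)=O(1/\log m)$. With $a=\|\rho-S\|_2/\|\rho-X\|_2$, this means
$$
\|\rho-S-a(\rho-X)\|_2^2=\frac{2\|\rho-S\|_2\,\mathcal R(S)}{\|W\|_2}=o(1).\tag{6.13}
$$

Second, $w_0=\eta+o(1)$. Indeed, $V(S)\le w_0\log m+O(1)$ gives $w_0\ge\eta-o(1)$. In the other direction, $\Gamma(S)\le\sqrt{2\log m/\gamma}$, so (6.7) and (6.8) give
$$
z-(z-2)\eta-o(1)\le\langle H,S\rangle\le z-(z-2)w_0+o(1).
$$

Third, let $E=\sum_{j\le r}u_ju_j^*$. We have just shown that $\langle E,S-X\rangle=o(1)$. By (6.13), $(1-a)\langle E,W\rangle=o(1)$. On the other hand,
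$$
\langle E,W\rangle\ge\sum_{j\le r}\big(\lambda_j\wedge z-\|G\|_\infty\big)\ge z-2-o(1),
$$
because $\lambda_1>z$ and $\lambda_j\ge2-o(1)$ for $j\le r$. Hence $a\to1$, and (6.13) gives $\|S-X\|_2=o(1)$.

It follows that $w\to(\eta,q_1,\dots,q_r)$, so (6.12) matches the lower bound. For a word of length at least two, $|\mathrm{tr}\,\omega(S,\rho)-\mathrm{tr}\,\omega(X,\rho)|\le C\|S-X\|_2$. This completes (c).

*Step 5: proof of (b).* Let $x=\sqrt\alpha\|\rho\|_2<2$. For $x'\in(x,2)$, choose a fixed $\beta$ with $(\log M)'(\beta)=x'$. By Lemma 4, the state $S=e^{\beta G}/\mathrm{tr}\,e^{\beta G}$ satisfies
$$
\|S\|_2\to0,\qquad\Gamma(S)\to x-x'<0,\qquad V(S)=\log m-I(x')+o(1).
$$
Letting $x'\downarrow x$ gives the lower bound.

The maximizer $S$ of $\mathcal J$ thus has $V(S)\ge\log m-O(1)$ and $\Gamma(S)\le o(1)$. The general inequality
$$
V(S)\le\log2+(1-\|S\|_\infty)\log m\tag{6.14}
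$$
shows that $\|S\|_2^2\le\|S\|_\infty\to0$. Therefore $\langle G,S\rangle\ge x-o(1)$. For each fixed $\beta\ge0$, the Gibbs principle gives $V(S)\le\log m+\log M(\beta)-\beta x+o(1)$. Optimizing over $\beta$ finishes the proof. ∎

### 6.4. From the penalty to the Dantzig constraint

**Lemma 7.** Let $\alpha<6r$. With high probability, every $S\in\mathcal S_m$ satisfies
$$
V(S)\le V(\hat\rho_0)+C\log^4m\,|\Phi(S-\rho)|.\tag{6.15}
$$
Take $T=\rho$ in (3.1). Then the four quantities
$$
F(\mathbf P),\qquad V(\hat\rho_0),\qquad V(\hat\rho_\varepsilon),\qquad D(\rho\|\hat\rho_\varepsilon)+V(\rho)
$$
differ by $o(1)$, and $\|\hat\rho_\varepsilon-S_{\mathbf P}\|_1\to0$.

*Proof.* All balls below are taken inside the range of $\Phi$.

*Step 1: a ball around zero.* A vector $\lambda$ in that range has equal entries at repeated observables. By orthogonality of the Pauli matrices,
$$
|\lambda|^2\le m^{-1}\|\Phi^*\lambda\|_2^2.\tag{6.16}
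$$
The matrix $H=\Phi^*\lambda$ is traceless, so $\|H\|_1\le2m\lambda_1(H)$. Hence $m|\lambda|^2\le\|H\|_\infty\|H\|_1\le2mL|\lambda|\lambda_1(H)$. Since $\lambda_1(\Phi^*\lambda)$ is the support function of $\Phi(\mathcal S_m)$, this convex set contains the ball of radius $1/(2L)$ around zero.

*Step 2: a ball around the data.* Put $T=(1+\delta)\rho-\delta I_m/m$, with a small constant $\delta\in(0,1)$. With high probability $|\Gamma_T-\Gamma|\le C\delta$ on $\mathcal S_m$, so Lemma 6(a) provides a state with $\Gamma_T\le0$. By Lemma 5 and Theorem 3.1, the value (3.1) for this $T$ satisfies $F(\mathbf P)\ge-1$ with high probability. By Lemma 2, its maximizer $S_0$ then obeys
$$
|\Phi(S_0-T)|\le\sqrt{2(1+\log m)/\gamma}\le\frac\delta{4L}.
$$

Let $|e|\le\delta_0:=\delta/(8L)$. By Step 1, there is a state $S''$ with $\delta\,\Phi S''=(1+\delta)e+\Phi(T-S_0)$. The state $(S_0+\delta S'')/(1+\delta)$ has image $\Phi\rho+e$. Thus $\Phi(\mathcal S_m)$ contains the ball of radius $\delta_0$ around $\Phi\rho$.

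Given $S$ with $e=\Phi(S-\rho)\ne0$, choose a state $S'$ with $\Phi(S'-\rho)=-\delta_0e/|e|$. The mixture of $S$ and $S'$ with weight $|e|/(\delta_0+|e|)$ on $S'$ has image $\Phi\rho$. Its entropy is at least $V(S)-|e|\log m/\delta_0$. This proves (6.15).

*Step 3: consequences.* Return to $T=\rho$. By (6.15),
$$
0\le F(\mathbf P)-V(\hat\rho_0)\le C\log^8m/\gamma\to0.
$$
Strong concavity then gives $\|S_{\mathbf P}-\hat\rho_0\|_1\to0$.

With high probability $\|\Phi^*(y-\Phi\rho)\|_\infty\le\varepsilon$. This is the matrix Bernstein bound that opens the proof of [22, Theorem 4.1]. On this event, $\rho$ and $\hat\rho_0$ belong to $\Lambda(\varepsilon)$, and (6.16) gives
$$
|\Phi(\hat\rho_\varepsilon-\rho)|\le\|\Phi^*\Phi(\hat\rho_\varepsilon-\rho)\|_\infty\le2\varepsilon\le C\log^{-9/2}m.\tag{6.17}
$$
By (6.15), $0\le V(\hat\rho_\varepsilon)-V(\hat\rho_0)\to0$. By Lemma 1, $\|\hat\rho_\varepsilon-\hat\rho_0\|_1\to0$.

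It remains to treat the divergence. By Step 2, some state has image $(1+t)\Phi\rho$ with $t>0$. Mixing it with $I_m/m$ gives a positive definite state with image $\Phi\rho$. Hence $\hat\rho_\varepsilon$ is positive definite, by Lemma 1(3). It maximizes $V$ among the states with the same image under $\Phi$, so $\log\hat\rho_\varepsilon$ lies in the span of $I_m,P_1,\dots,P_n$. Therefore
$$
V(\hat\rho_0)\le-\langle\hat\rho_0,\log\hat\rho_\varepsilon\rangle=-\langle\rho,\log\hat\rho_\varepsilon\rangle=D(\rho\|\hat\rho_\varepsilon)+V(\rho)\le V(\hat\rho_\varepsilon),
$$
where the last step is Lemma 1(3). ∎

### 6.5. Proofs of Theorems 4.1 and 4.2 and Corollary 1

Lemma 5 transfers the values in Lemma 6(b) and (c) to $F(\mathbf G)$. Theorem 3.1 transfers them to $F(\mathbf P)$, and Lemma 7 gives the formulas for the entropy and the divergence in both theorems.

If $\alpha<\alpha_c$, then (6.14) gives $\|\hat\rho_\varepsilon\|_\infty\to0$. Hence $\|\hat\rho_\varepsilon\|_p\to0$ for $p>1$, and the mass of $\hat\rho_\varepsilon$ on the range of $\rho$ tends to zero. This proves Theorem 4.1.

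Let $\alpha_c<\alpha<6r$, and fix $\delta>0$. Let $\mathcal C$ be the compact set of states for which $\mathrm{tr}\,\omega(S,\rho)$ is at distance at least $\delta$ from the right side of (4.3). We may assume that it is nonempty. By Lemma 6(c) and the first part of Lemma 5, $F_{\mathcal C}\le\eta\ell_m-1$ with high probability, whereas $F(\mathbf G)\ge\eta\ell_m-o(1)$. So $S_{\mathbf G}\notin\mathcal C$ with high probability. Theorem 3.1 and Lemma 7 now give (4.3).

Apply (4.3) to the powers of $\hat\rho_\varepsilon$ and of $\hat\rho_\varepsilon-\rho$. For either matrix, all moments of the measure $\sum_i\lambda_i^2\delta_{\lambda_i}$ on $[-1,1]$ converge. Hence finitely many eigenvalues converge, with multiplicities, to the nonzero eigenvalues of $\bigoplus_j\mathsf X_j$ or of $\bigoplus_j(\mathsf X_j-\mathsf R_j)$, respectively. The remaining eigenvalues tend to zero uniformly. This proves statement 1.

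The matrix $\mathsf X_j-\mathsf R_j$ has trace $-\tau d_j$ and determinant $-\tau^2q_j/\rho_j$, so its eigenvalues are $\mu_j^\pm$. Since $\|\hat\rho_\varepsilon-\rho\|_1\le2$, the vanishing eigenvalues contribute $o(1)$ to every Schatten norm with $p>1$. For $p=1$, note that $\hat\rho_\varepsilon-\rho$ is traceless and has at most $r$ negative eigenvalues. This proves statement 4.

These conclusions hold for every solution of (4.1). The limit $\|\hat\rho_\varepsilon-\rho\|_2\to\tau\sqrt\alpha$ determines $\tau$, and Section 6.2 shows that $\tau$ determines $z$. The solution is therefore unique, and Theorem 4.2 is proved.

For a flat spectrum with $4r<\alpha<6r$, the solution is
$$
\eta=3-\frac\alpha{2r},\qquad\tau=\frac\eta{2r},\qquad z=2+\frac\eta2,\qquad d_j=2,\qquad q_j=\frac{1-\eta}r.
$$
Substitution gives the formulas of Corollary 1 in this range, and Theorem 4.1 covers $\alpha<4r$.

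The case $\alpha=4r$ follows from Lemma 7 and the fact that $V(\hat\rho_0)$ is nonincreasing in $n$. If $\alpha\ge6r$, apply (6.15) to the first $\lfloor\alpha'm\rfloor$ observables, where $4r<\alpha'<6r$. The bound (6.17) holds for every $\alpha$, so with Lemma 1(3) we obtain
$$
0\le D(\rho\|\hat\rho_\varepsilon)\le V(\hat\rho_\varepsilon)\le\Big(3-\frac{\alpha'}{2r}+o(1)\Big)\log m.
$$
Letting $\alpha'\uparrow6r$ completes the proof. ∎
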